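# Differentially Private Graph Diffusion from All Seeds at Once, with Optimal Rates for Personalized PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing private algorithms for Personalized PageRank (PPR) protect the vector given to one seed. A network serves all of its users, however, and users can pool what they receive. We show that a single release with pure edge-level differential privacy can serve every seed at once, for PPR, the heat kernel and other random-walk diffusions.

On $n$-node graphs of minimum degree $d$, a score of size $y$ is recovered with error $O(\log n\cdot\sqrt{y/\epsilon}/d)$, for all pairs simultaneously. Scores keep constant relative accuracy down to $O(\log^2 n/(\epsilon d^2))$, whereas standard noise addition stops at $d^{-3/2}$. A version of the bound holds on every graph, with no threshold to tune. For a fixed diffusion, the rate is optimal up to a constant over a polynomial range of scores, and up to $O(\log n)$ for scores from $1/(\epsilon d^2)$ to order $1/d$.

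The main tool is a general theorem: any statistics that can be estimated from a Wasserstein-stable sketch can be released privately, at a cost logarithmic in their number. The mechanisms are information-theoretic and take exponential time.

## 1 Introduction

Graph diffusions rank the nodes of a network by their proximity to a seed, and the resulting scores can reveal edges [1]. Epasto et al. [2] gave the first PPR algorithm with edge-level differential privacy (DP). Wei, Chien and Li [3] improved its empirical accuracy by clipping and perturbing each iterate, with a privacy loss that stays bounded as the number of iterations grows.

Both works account for one seed's output. On graphs of minimum degree $d$, the personalized algorithm of [2] has error $O(\log n/(\epsilon d^2))$. The unit $d^{-2}$ is natural, since it is roughly what one common neighbor contributes to a score. As noted in [2], this privacy notion does not cover the combined view of several users.

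The combined view is much more sensitive. If degrees are about $d$, an edge $su$ can move $d$ scores of $s$, and one score of each neighbor of $u$, by one unit each. Gaussian noise calibrated to this change has size $\sqrt d$ units. It erases the two-step signal of every pair with fewer than $\sqrt d$ common neighbors.

In this work, we determine the cost of serving all seeds: **a score of $c$ units can be released with error $O(\log n\sqrt{c/\epsilon})$ units, and this rate is optimal.** We first show that the medians of many arbitrary statistics of a random sketch can be released with pure DP, provided that one edge changes the sketch very little on average (Theorem 1). We then build such a sketch for the whole diffusion matrix (Theorem 2) and prove matching lower bounds (Theorem 3). The results include the heat kernel, which [3] proposed for further study. Theorem 1 also reduces the number of blocks in subsample-and-aggregate for many fixed estimators from polynomial to logarithmic in the block size.

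### 1.1 More Related Works

The median mechanism [4] and private multiplicative weights [5] answer many linear queries by repeatedly correcting a public hypothesis. Fitzsimons [6] recently obtained the optimal pure-DP rate for linear queries by sampling a whole transcript of corrections; see also Zou [7]. We also sample a transcript, with a different law and analysis. Relative-error guarantees are known for linear queries [8] and graph cuts [9, 10]. Diffusion scores are nonlinear in the edges. Treating a whole adjacency list as one record makes the two-step term linear, but the logarithm of the universe size is then about $d\log n$, and the error bounds again grow polynomially in $d$.

The closest general result is due to Feldman and Steinke [11]. They use subsample-and-aggregate [12] to answer $k$ arbitrary estimators on blocks of $m$ records from a universe $\mathcal X$. They need roughly $\min(\sqrt k,\sqrt{m\log|\mathcal X|}\log k)$ blocks under approximate DP, and they allow adaptive queries. For fixed queries we need $O(\log(m|\mathcal X|)\log k/\epsilon)$ blocks under pure DP. Per-attribute privacy [13] also exploits the fact that only a small part of a record changes.

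Several ingredients are borrowed. Smoothing after each multiplicative update is the fixed-share idea of Herbster and Warmuth [14]. Sampling a tempered posterior is a known use [15] of the exponential mechanism [16]. Varma and Yoshida [17] measure the stability of graph algorithms by earth mover's distance. Our lower bounds adapt Hadamard reconstruction [18] and packing [19, 20].

## 2 Preliminaries

Let $G$ be a simple undirected graph on $[n]$, with adjacency matrix $A$, degrees $d_v$ and $D=\mathrm{diag}(d_v)$. Let $P=D^{-1}A$, with zero rows at isolated nodes. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries.

**Graph Diffusion.** Let $\theta$ be a probability distribution on $\{0,1,2,\dots\}$ with mean at most $T$, where $T\ge1$. The diffusion matrix is
$$\Pi=\sum_{\ell\ge0}\theta_\ell P^\ell .$$
PPR has $\theta_\ell=(1-\beta)\beta^\ell$. The lazy PPR of [3] is the same family with $\beta$ replaced by $\beta/(2-\beta)$. The heat kernel has Poisson coefficients.

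**Personalization.** Seed $s$ wants row $s$ of $\Pi$. It knows its own edges, and hence the terms $\ell=0,1$. What it must learn is its row of
$$Y=\sum_{\ell\ge2}\theta_\ell P^\ell,\qquad\text{or equivalently of}\quad Q=DY .$$

**Privacy Definition.** Two graphs are adjacent if they differ in one edge.

**Definition 1 (DP).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\epsilon\Pr[\mathcal A(x')\in E]+\delta$ for all adjacent inputs $x,x'$ and all events $E$. We write $\epsilon$-DP when $\delta=0$.

**Definition 2 (Joint edge-level DP [21]).** A mechanism giving one output to each node is jointly $(\epsilon,\delta)$-DP if, for graphs differing in an edge $uv$, the tuple of outputs of all nodes other than $u,v$ satisfies the inequality above.

If each node computes its output from its own edges and one public $\epsilon$-DP message, the mechanism is jointly $\epsilon$-DP by post-processing. This is the billboard argument of [22].

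## 3 Methodology

### 3.1 Preliminaries: Stable Sketches

Let $\Omega$ be a finite connected graph of maximum degree at most $N$, where $N\ge1$. Its vertices are the possible sketches, and its edges are elementary edits. A *sketch* assigns to each input $x$ a distribution $\mu_x$ on $\Omega$.

**Definition 3 (Stability).** A sketch is $\kappa$-stable if, for all adjacent $x,x'$, there is a coupling $(a,a')$ of $\mu_x$ and $\mu_{x'}$ with $\mathbb E\,\mathrm{dist}_\Omega(a,a')\le\kappa$.

**Note on the Wasserstein Distance.** The analysis of [3] tracks the $\infty$-Wasserstein distance between two coupled runs. Definition 3 asks only for a bound on the $1$-Wasserstein distance, which subsampling makes small. A stable sketch need not be private, and ours will contain raw adjacency lists.

### 3.2 Private Release from Stable Sketches

Fix statistics $f_1,\dots,f_k:\Omega\to\mathbb R$, an accuracy $\gamma\in(0,1/2]$ and a failure probability $\zeta\in(0,1)$. Set
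$$\rho=\frac{\gamma^2}{4},\qquad \tau=\frac{2\ln(8k/\zeta)}{\gamma^2},\qquad K=\big\lceil\tau\log_2|\Omega|+\log_2(2/\zeta)\big\rceil .$$
Let $W$ be the symmetric stochastic matrix with entry $1/N$ on each edge of $\Omega$ and the remaining mass on the diagonal. Its PageRank operator is $\Psi=(1-\rho)\sum_{j\ge0}\rho^jW^j$.

To each word $\sigma$ over the alphabet $[k]\times\{+,-\}$ we attach a positive function $w_\sigma$ on $\Omega$. The empty word has $w_\emptyset\equiv1/|\Omega|$. Given $w_\sigma$, let $y_i(\sigma)$ be the least median of $f_i$ under the distribution proportional to $w_\sigma$, and put
$$\varphi_{\sigma,(i,+)}=2\cdot\mathbf 1[f_i>y_i(\sigma)]-1,\qquad \varphi_{\sigma,(i,-)}=2\cdot\mathbf 1[f_i<y_i(\sigma)]-1 .$$
Appending a letter $j$ performs one multiplicative update followed by one diffusion:
$$w_{\sigma j}=\Psi\big[(1+\gamma\varphi_{\sigma,j})\,w_\sigma\big]. \tag{1}$$
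None of these objects depends on the input. On input $x$, the mechanism draws one word of length at most $K$ with probability proportional to
$$\Lambda_x(\sigma)=(4k)^{-|\sigma|}\,e^{\tau\Phi_x(\sigma)},\qquad\text{where }\ \Phi_x(\sigma)=\mathbb E_{a\sim\mu_x}\ln w_\sigma(a). \tag{2}$$
It outputs $y_i=y_i(\sigma)$ for $i\in[k]$.

**Theorem 1 (Privacy from Wasserstein Stability).** *If the sketch is $\kappa$-stable, this mechanism is $\epsilon$-DP with*
$$\epsilon=\frac{4\kappa}{\gamma^2}\,\ln\frac{4N}{\gamma^2}\,\ln\frac{8k}{\zeta}.$$
*On every input $x$, with probability at least $1-\zeta$, all $i\in[k]$ satisfy*
$$\mu_x(f_i>y_i)\le\tfrac12+\gamma\qquad\text{and}\qquad\mu_x(f_i<y_i)\le\tfrac12+\gamma. \tag{3}$$

The theorem assumes nothing about the range or sensitivity of the $f_i$. The privacy loss involves neither the number of iterations $K$ nor the number of sketches $|\Omega|$. In our application $\ln|\Omega|$ exceeds $n^2$, while $\ln N=O(\log n)$.

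We always take $\gamma=1/4$. Then $\epsilon=64\kappa\ln(64N)\ln(8k/\zeta)$, and (3) gives
$$y_i\in I\quad\text{for every interval $I$ with }\mu_x(f_i\in I)>3/4. \tag{4}$$

**Corollary 1 (Subsample-and-Aggregate for Many Estimators).** *Let a dataset consist of $b$ blocks of $m$ records from a finite set $\mathcal X$, and fix any $f_1,\dots,f_k:\mathcal X^m\to\mathbb R$. Suppose $b\ge64\ln(64m|\mathcal X|)\ln(8k/\zeta)/\epsilon$. Then there is a mechanism, $\epsilon$-DP under replacement of one record, with the following property. With probability at least $1-\zeta$, each output $y_i$ lies in every interval containing more than three quarters of the $b$ block values of $f_i$.*

*Proof.* Take a uniformly random block as the sketch, and give $\mathcal X^m$ its Hamming graph. Then $\kappa=1/b$ and $N\le m|\mathcal X|$. ∎

### 3.3 Proof Sketch of Theorem 1

**Proof Idea.** The usual utility bound for the exponential mechanism would pay for all $(2k)^K$ transcripts. We avoid this cost by comparing each inaccurate word only with one of its own extensions. The full proof is in Appendix B.

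**Step 1: Diffusion Bounds the Sensitivity.**

**Lemma 1 (PageRank Smoothing).** *Let $w>0$ and $v=\Psi w$. Then $v$ has the same total mass as $w$, and $v\ge(1-\rho)w$. Moreover, $|\ln v(a)-\ln v(a')|\le\ln(N/\rho)$ for adjacent $a,a'\in\Omega$.*

The last diffusion in (1) therefore makes $\ln w_\sigma$ Lipschitz, whatever happened earlier. Stability then bounds the sensitivity of $\Phi_x(\sigma)$ by $\kappa\ln(N/\rho)$.

**Step 2: A Wrong Answer Can Be Improved by One Letter.**

**Lemma 2 (One-Step Gain).** *If the answers of $\sigma$ violate (3), then $\Phi_x(\sigma j)\ge\Phi_x(\sigma)+\gamma^2/2$ for some letter $j$.*

**Step 3: Comparing a Word with Its Extension.** By the choice of $\tau$, this extension is at least $2/\zeta$ times heavier than $\sigma$. Distinct words have distinct extensions, so inaccurate words shorter than $K$ have total probability at most $\zeta/2$. The length penalty handles words of length $K$.

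### 3.4 All-Seed Graph Diffusion with Application in PPR

The score $Y(s,t)$ is the sum of $\theta_\ell/(d_{v_0}\cdots d_{v_{\ell-1}})$ over all walks $s=v_0,\dots,v_\ell=t$ with $\ell\ge2$. Let $Y_d(s,t)$ be the contribution of the walks in which $d_{v_i}<d$ for some $i\in\{1,2,\ell-1\}$ with $i<\ell$. Low-degree nodes elsewhere on a walk play no role.

**Theorem 2 (Private Diffusion from All Seeds).** *Let $\epsilon\in(0,1]$, $\zeta\in(0,1)$ and*
$$M=\frac{512}{\epsilon}\ln(256n^2)\ln\frac{8n^2}{\zeta}.$$
*There is an edge-level $\epsilon$-DP mechanism that publishes a nonnegative matrix $\widehat Q$ with the following property. Let each non-isolated seed $s$ compute*
$$\widehat\Pi(s,t)=\theta_0\mathbf 1[s=t]+\big(\theta_1A_{st}+\widehat Q(s,t)\big)/d_s .$$
*These outputs are jointly $\epsilon$-DP. On every graph, with probability at least $1-\zeta$, for all such $s$, all $t$ and all real $d\ge1$,*
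$$|\widehat\Pi(s,t)-\Pi(s,t)|\le 8\,Y_d(s,t)+3\sqrt{\frac{M\,Y(s,t)}{d_s\,d}\Big(3+\frac{M+T}{d}\Big)} . \tag{5}$$
*In particular, if the minimum degree is at least $d$ and $d\ge T$, then on the same event*
$$|\widehat\Pi(s,t)-\Pi(s,t)|\le\frac{8\sqrt{M\,Y(s,t)}}{d}\qquad\text{for all }s,t. \tag{6}$$

**Design of the Sketch.** We cut each walk after its first step and before its last. The two end steps are read from the adjacency lists of a $1/M$ sample of the nodes. The middle part is read from a randomly rounded flow matrix between sampled nodes. The next lemma makes that matrix stable without any clipping. The proof of Theorem 2 is in Appendix C.

**Lemma 3 (Stability of Flows).** *For adjacent graphs and $j\ge1$, we have $\|DP^j-D'P'^j\|_1\le4j$.*

**Discussion on Thresholding.** The algorithms of [2, 3] fix a clipping threshold in advance. In (5), the parameter $d$ appears only in the analysis, so each pair receives the best bound over all $d$. Letting $d\to\infty$ also shows that the error never exceeds $8Y(s,t)$. Thus noise cannot lift a negligible score to the top of a ranking.

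**PPR Application.** Bound (6) holds for PPR whenever $1/(1-\beta)\le d$, and for the heat kernel at any time up to $d$. Within this range it does not grow with the diffusion time. Every score with $Y(s,t)\ge64M/(\eta d)^2$ has relative error at most $\eta$.

For the unnormalized two-step score, no degree condition is needed.

**Corollary 2 (Common Neighbors).** *With $M$ as above, there is an $\epsilon$-DP mechanism that, on every graph and with probability at least $1-\zeta$, releases every count $c_{st}=(A^2)_{st}$ with error at most $3\sqrt{Mc_{st}}$.*

## 4 Evaluating Privacy-Utility Tradeoffs

**Baselines.** Take degrees $\Theta(d)$ and constant $\epsilon$ and $T$, and ignore logarithms. The table gives the error on a score of $c\ge1$ units, where one unit is $d^{-2}$. Accuracy in [3] is evaluated experimentally, so that method has no entry.

| Method | Protected output | Error in units |
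|---|---|---|
| Personalized algorithm of [2] | One seed's view | $1$ |
| Edge-level algorithm of [2] | One public vector | $d$ |
| Gaussian noise on all of $Y$ | All seeds, $\delta>0$ | at least $\sqrt d$ |
| Theorem 2 | All seeds, $\delta=0$ | $\sqrt c$ |

**Optimality.** The factor $\sqrt c$ is unavoidable, even if the curator may send each seed its own confidential message.

**Theorem 3 (Lower Bounds).** *Fix $\theta$ with $\theta_2>0$ and mean at most $T$. There are $c_0>0$ and $d_0$, depending only on $\theta$ and $T$, such that the following holds for all integers $d\ge d_0$ and all $\epsilon\in(0,1]$. Suppose that either*

*(a) $\delta\le\epsilon/20$, $\ 1/\epsilon\le c\le c_0d$, and $\Delta=c_0\sqrt{c/\epsilon}$; or*

*(b) $\delta=0$, $\ (\ln d)^2/\epsilon\le c\le d^{1/8}$, and $\Delta=c_0\ln d\cdot\sqrt{c/\epsilon}$.*

*Then there is a family of graphs on $n\le2d^2$ nodes, with all degrees in $[d,2d]$, together with a target $t$ and a seed set $\mathcal S$, such that $\Pi(s,t)=Y(s,t)\le6Tc/d^2$ for $s\in\mathcal S$. Every jointly $(\epsilon,\delta)$-DP mechanism, on some graph of the family, has*
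$$\Pr\Big[\max_{s\in\mathcal S}|\widehat\Pi(s,t)-\Pi(s,t)|>\Delta/d^2\Big]>\frac1{10}.$$

On these families, (6) gives error $O(\ln d\sqrt{c/\epsilon})/d^2$. It therefore matches (b) up to a constant and (a) up to $O(\log n)$. At $c=c_0d$, part (a) also shows that the single-seed accuracy of [2] cannot be offered to all seeds under joint DP. The proof, in Appendix D, exhibits a coalition that would reconstruct the target's private edges.

## 5 Conclusion

One edge-private release can support diffusion from every seed, with an optimal error that scales as the square root of each score. The underlying mechanism applies to any statistics that admit a stable sketch.

**Limitations.** The sums in (1) and (2) have exponentially many terms, and we do not know whether the rate (6) is achievable in polynomial time. The statistics must be fixed in advance. The lower bounds concern a fixed diffusion and do not settle the dependence on $T$. We do not address node-level privacy.

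# Appendix

## A Preliminaries

We use two standard facts.

**Group privacy.** If $\mathcal A$ is $(\epsilon,\delta)$-DP and $x,x'$ are at most $r$ adjacency steps apart, then
$$\Pr[\mathcal A(x)\in E]\le e^{r\epsilon}\Pr[\mathcal A(x')\in E]+re^{r\epsilon}\delta .$$

**Anti-concentration.** A sum $S$ of $j$ independent uniform signs satisfies $\Pr[S\ge\sqrt j/2]\ge3/32$. This follows from $\mathbb ES^4\le3j^2$, the Paley–Zygmund inequality and symmetry.

## B Main Proof: Theorem 1

**Privacy.** By Lemma 1, each $\ln w_\sigma$ is $L$-Lipschitz on $\Omega$ with $L=\ln(4N/\gamma^2)$. This includes the constant function $\ln w_\emptyset$. The coupling in Definition 3 gives $|\Phi_x(\sigma)-\Phi_{x'}(\sigma)|\le\kappa L$ for adjacent inputs.

Each weight in (2), and hence their sum, changes by a factor of at most $e^{\tau\kappa L}$. So the sampled word is $2\tau\kappa L$-DP, which is the stated value of $\epsilon$. The answers depend only on the word.

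**Accuracy.** Let $\Lambda$ be the total weight of the words of length at most $K$. Call a word *bad* if its answers violate (3).

For each bad $\sigma$ with $|\sigma|<K$, choose an extension $\sigma j$ as in Lemma 2. Then
$$\Lambda_x(\sigma j)\ge\frac{e^{\tau\gamma^2/2}}{4k}\,\Lambda_x(\sigma)=\frac2\zeta\,\Lambda_x(\sigma).$$
The map $\sigma\mapsto\sigma j$ is injective, since deleting the last letter recovers $\sigma$. These bad words therefore have total weight at most $\zeta\Lambda/2$.

It remains to bound the weight of the words of length $K$. Since $y_i(\sigma)$ is a median, $\sum_a\varphi_{\sigma,j}(a)w_\sigma(a)\le0$ for every letter $j$. Thus (1) never increases the total mass, so $w_\sigma\le1$ and $\Phi_x(\sigma)\le0$. The words of length $K$ have total weight at most
$$(2k)^K(4k)^{-K}=2^{-K}\le\frac\zeta2|\Omega|^{-\tau}=\frac\zeta2\Lambda_x(\emptyset)\le\frac\zeta2\Lambda .$$
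Adding the two bounds proves the theorem. ∎

## C Guarantees for All-Seed Diffusion: Proof of Theorem 2

**Step 1: Decomposition.** Define
$$F=\sum_{\ell\ge3}\theta_\ell\,DP^{\ell-2}.$$
This matrix is symmetric and nonnegative, and its row $u$ sums to at most $d_u$. By Lemma 3, $\|F-F'\|_1\le4T$ for adjacent graphs.

Fix $s,t$. With the convention $0/0=0$, put
$$a_u=\frac{\theta_2A_{su}A_{ut}}{d_u},\qquad g_{uv}=\frac{A_{su}A_{vt}}{d_ud_v}.$$
Separating the first and last steps of each walk gives
$$Q(s,t)=\sum_ua_u+\sum_{u,v}g_{uv}F_{uv}.$$

**Step 2: The Sketch.** Let $h=T/M$. Draw $U,V\subseteq[n]$ by including each node in each set with probability $1/M$. Draw $\xi_{uv}$ uniformly from $[0,1)$ for each ordered pair $(u,v)$. All these choices are independent. The sketch consists of three $n\times n$ matrices:
$$B_{uv}=\mathbf 1[u\in U]A_{uv},\qquad C_{uv}=\mathbf 1[u\in V]A_{uv},\qquad X_{uv}=\mathbf 1[u\in U,\,v\in V]\,\lfloor F_{uv}/h+\xi_{uv}\rfloor .$$
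Let $\Omega=\{0,1\}^{2n^2}\times\{0,\dots,\lceil n/h\rceil\}^{n^2}$, where an edit changes one coordinate by one. We may take $N=4n^2$.

Couple the sketches of adjacent graphs by using the same $U,V,\xi$. Each of $B$ and $C$ changes in $2/M$ entries in expectation. Since $\mathbb E|\lfloor z+\xi\rfloor-\lfloor z'+\xi\rfloor|=|z-z'|$, we also have
$$\mathbb E\|X-X'\|_1\le\frac{4T}{M^2h}=\frac4M .$$
The sketch is therefore $8/M$-stable.

**Step 3: The Statistics.** Write $|B_u|$ and $|C_v|$ for row sums, and define on $\Omega$
$$f_{st}=M\theta_2\sum_u\frac{B_{us}B_{ut}}{|B_u|}+M^2h\sum_{u,v}\frac{B_{us}X_{uv}C_{vt}}{|B_u|\,|C_v|}.$$
Apply Theorem 1 to these $k=n^2$ nonnegative statistics with $\gamma=1/4$, and call the answers $\widehat Q(s,t)$. The privacy loss is
$$64\cdot\frac8M\cdot\ln(256n^2)\ln\frac{8n^2}{\zeta}=\epsilon .$$
Joint DP follows from the billboard argument. From now on, assume that (4) holds for all pairs.

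Let $I_u=M\mathbf 1[u\in U]$, $J_v=M\mathbf 1[v\in V]$ and $\widetilde F_{uv}=h\lfloor F_{uv}/h+\xi_{uv}\rfloor$. Under the sketch distribution,
$$f_{st}=\sum_ua_uI_u+\sum_{u,v}g_{uv}\widetilde F_{uv}I_uJ_v .$$
The variables $I_u,J_v$ have mean $1$ and second moment $M$. The variable $\widetilde F_{uv}$ has mean $F_{uv}$ and variance at most $hF_{uv}$.

**Step 4: Separating the Low-Degree Walks.** Fix $d\ge1$. Put $H=\{v:d_v\ge d\}$, $q=Q(s,t)$ and $q_d=d_sY_d(s,t)$. For $u,v\in H$ let
$$F^\circ_{uv}=\sum_{\ell\ge3}\theta_\ell\sum_{z\in H}A_{uz}P^{\ell-3}(z,v)\le F_{uv},\qquad b_{uv}=g_{uv}F^\circ_{uv}.$$
Reversibility gives $P^j(z,v)/d_v=P^j(v,z)/d_z$, so $F^\circ_{uv}/d_v\le1/d$. Together with the bounds on the row and column sums of $F$, this yields, for $u,v\in H$,
$$a_u\le\frac1d,\qquad\sum_{v'\in H}b_{uv'}\le\frac1d,\qquad\sum_{u'\in H}b_{u'v}\le\frac1d,\qquad b_{uv}\le\frac1{d^2},\qquad g_{uv}\le\frac1{d^2}. \tag{7}$$
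Write $f_{st}=Z_1+Z_2+Z_3$, where
$$Z_1=\sum_{u\in H}a_uI_u+\sum_{u,v\in H}b_{uv}I_uJ_v,\qquad Z_2=\sum_{u,v\in H}g_{uv}(\widetilde F_{uv}-F_{uv})I_uJ_v .$$
The sum $Z_1$ accounts for exactly the walks not counted in $Y_d$, so $\mathbb EZ_1=q-q_d$. The sum $Z_2$ has mean zero given $U,V$. The remainder $Z_3$ is a sum of nonnegative terms and has mean $q_d$.

**Step 5: Variance.** All sums in this step range over $H$. Expand $Z_1-\mathbb EZ_1$ in the orthogonal variables $I_u-1$, $J_v-1$ and $(I_u-1)(J_v-1)$. By (7),
$$\mathrm{Var}\,Z_1\le M\sum_u\Big(a_u+\sum_vb_{uv}\Big)^2+M\sum_v\Big(\sum_ub_{uv}\Big)^2+M^2\sum_{u,v}b_{uv}^2\le\frac{3Mq}{d}+\frac{M^2q}{d^2}.$$
The rounding errors are independent and centered, so
$$\mathbb EZ_2^2\le M^2h\sum_{u,v}g_{uv}^2F_{uv}\le\frac{MTq}{d^2}.$$
Since $Z_1$ and $Z_2$ are uncorrelated,
$$\mathrm{Var}(Z_1+Z_2)\le\nu^2:=\frac{Mq}{d}\Big(3+\frac{M+T}{d}\Big).$$

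By the inequalities of Chebyshev and Markov, with probability at least $7/9>3/4$ we have both $|Z_1+Z_2-(q-q_d)|\le3\nu$ and $0\le Z_3\le9q_d$. On that event, $|f_{st}-q|\le8q_d+3\nu$. Property (4) transfers this bound to $\widehat Q(s,t)$. Because (4) covers every interval, the bound holds for all $d$ at once. Dividing by $d_s$ proves (5).

**Step 6: Minimum Degree.** Suppose all degrees are at least $d\ge T$. Then $Y_d=0$ and $Y(s,t)\le1/d$.

If $M\le d$, the right side of (5) is at most $3\sqrt{5MY(s,t)}/d$. If $M>d$, let the free parameter in (5) tend to infinity. The error is then at most
$$8Y(s,t)\le8\sqrt{Y(s,t)/d}\le8\sqrt{MY(s,t)}/d .$$
This proves (6). ∎

**Proof of Corollary 2.** Use the same sketch with the statistics $M\sum_uB_{us}B_{ut}$. Each has mean $c_{st}$ and variance at most $Mc_{st}$. Apply Chebyshev's inequality and (4). ∎

## D Lower Bounds: Proof of Theorem 3

### D.1 The Graphs

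The *core* consists of a seed set $\mathcal S$, a relay set $\mathcal R$ and the target $t$, with $g\le d$ nodes in total. A fixed bipartite graph joins $\mathcal S$ to $\mathcal R$, and $\mathcal R_s$ denotes the relays adjacent to $s$. The target is joined to a secret set $Z\subseteq\mathcal R$ with $|Z|\le c$, where $c\ge1$.

Each core node $v$ is also joined to all nodes of its own clique $\mathcal K_v$ of $d$ new nodes. All degrees lie in $[d,d+g]$, and $n=g(d+1)\le2d^2$.

No seed is an endpoint of a secret edge. Hence the seeds' combined output is $(\epsilon,\delta)$-DP in these edges, and the seeds' degrees do not depend on $Z$.

**Lemma 4 (Higher-Order Walks).** *Let $z(x)=\sum_{\ell\ge2}\theta_\ell P^{\ell-1}(x,t)$. For $u\in\mathcal R$ and $s\in\mathcal S$,*
$$0\le z(u)-\frac{\theta_2\mathbf 1[u\in Z]}{d_u}\le\frac{2Tc}{d^2},\qquad 0\le Q(s,t)-\sum_{u\in\mathcal R_s}z(u)\le\frac{3Tc}{d^2}.$$

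In particular, $Q(s,t)\le6Tc/d$. Since $s$ is neither equal nor adjacent to $t$, we get $\Pi(s,t)=Y(s,t)\le6Tc/d^2$.

In each part below, suppose for a contradiction that on every graph of the family, all seed errors are at most $\Delta/d^2$ with probability at least $9/10$.

### D.2 Part (a)

Let $r=\lfloor1/\epsilon\rfloor$, and let $m$ be the largest power of two with $mr\le c$. Then $c/\epsilon\le4mr^2$. The relays form $m$ classes of $r$ nodes each.

Let $\mathsf H$ be a Hadamard matrix of order $m$. For each row $i$, create seeds $s_i^+$ and $s_i^-$, joined to the classes $j$ with $\mathsf H_{ij}=+1$ and $\mathsf H_{ij}=-1$ respectively. Then $g\le4c\le d$ if $c_0\le1/4$. A uniformly random $x\in\{0,1\}^m$ specifies which classes form $Z$.

By symmetry, $z$ takes a single value $z_j$ on class $j$. Take $c_0\le\theta_2/(12T)$. By Lemma 4,
$$z_j\ge\frac{\theta_2}{2d}\ \text{ if }x_j=1,\qquad z_j\le\frac{\theta_2}{6d}\ \text{ if }x_j=0 .$$
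Also, $Q(s_i^+,t)-Q(s_i^-,t)$ is within $3Tc/d^2$ of $r(\mathsf Hz)_i$. Accurate outputs therefore determine each $(\mathsf Hz)_i$ to within
$$\alpha=\frac{4\Delta+3Tc/d}{rd}\le\frac{(8+3T)\,c_0\sqrt m}{d}.$$

Since $\mathsf H/\sqrt m$ is orthogonal, inverting $\mathsf H$ gives an estimate $\hat z$ with $\|\hat z-z\|_2\le\alpha$. Guess $x_j=1$ exactly when $\hat z_j\ge\theta_2/(3d)$. A wrong guess requires $|\hat z_j-z_j|\ge\theta_2/(6d)$. So at most $(6d\alpha/\theta_2)^2$ guesses are wrong, which is at most $m/20$ for small $c_0$. The expected fraction of wrong guesses is thus at most $1/20+1/10<1/5$.

On the other hand, flipping $x_j$ changes $r$ edges. By group privacy, the guess is $(1,e/20)$-DP in $x_j$. It is therefore wrong with probability at least $(1-e/20)/(1+e)>1/5$, a contradiction. ∎

### D.3 Part (b)

Set
$$q=\lceil d^{1/4}\rceil,\qquad r=\Big\lfloor\frac{\ln q}{16\epsilon}\Big\rfloor,\qquad m=\Big\lfloor\frac cr\Big\rfloor,\qquad b=\Big\lfloor\frac{\ln q}{10}\Big\rfloor .$$
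For large $d$ we have $r\ge1$ and $1\le b\le m\le d^{1/8}$. There are $q$ seeds. The relays form classes of $r$ nodes, indexed by $[m]\times[q]$. A word $x\in[q]^m$ defines $Z_x$ as the union of the classes $(j,x_j)$.

Here $g\le3cq$, so $cg=O(\sqrt d)$. Lemma 4 and the bound $0\le1/d-1/d_u\le g/d^2$ give, for large $d$,
$$\Big|\frac{d\,Q(s,t)}{\theta_2}-|\mathcal R_s\cap Z_x|\Big|\le\frac{6Tcg}{\theta_2d}\le1. \tag{8}$$

Greedy selection gives a code in $[q]^m$ with pairwise Hamming distance at least $m/2$. Its size is at least $q^m/(2^mq^{m/2})\ge q^{m/4}$.

Join each seed to each class independently with probability $1/2$. For distinct codewords $x,x'$, the difference $|\mathcal R_s\cap Z_x|-|\mathcal R_s\cap Z_{x'}|$ is $r/2$ times a sum of at least $m$ independent signs. Split these signs into $b$ groups of size at least $m/(2b)$, and apply anti-concentration to each group. The difference is at least
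$$\Gamma=r\sqrt{mb/32}=\Omega\big(\ln d\sqrt{c/\epsilon}\big)$$
with probability at least $(3/32)^b\ge q^{-1/4}$.

The probability that some pair of codewords is separated in this way by no seed is at most $q^{2m}\exp(-q^{3/4})$, which is less than $1$ for large $d$. Fix a bipartite graph that separates all pairs.

By (8), any two codewords have a seed at which their scores differ by at least $\theta_2(\Gamma-2)/(2d^2)$. For small $c_0$ this exceeds $2\Delta/d^2$, so the events of being accurate for different codewords are disjoint.

The graphs of two codewords differ in at most $2mr$ edges. Fix one of them as the input. By group privacy, each of the disjoint events has probability at least $\frac9{10}e^{-2mr\epsilon}$. Hence
$$1\ge\tfrac9{10}\,q^{m/4}e^{-2mr\epsilon}\ge\tfrac9{10}\,q^{m/8},$$
which is false for large $d$. ∎

## E Proof of Lemmas

### E.1 Proof of Lemma 1

The matrix $\Psi$ is doubly stochastic, so it preserves mass. We have $v=(1-\rho)w+\rho Wv$, and both terms are nonnegative. The first term gives $v\ge(1-\rho)w$. The second gives $v(a)\ge(\rho/N)v(a')$ for adjacent $a,a'$. Exchanging $a$ and $a'$ completes the proof. ∎

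### E.2 Proof of Lemma 2

A violation of (3) gives a letter $j$ with $\mathbb E_{\mu_x}\varphi_{\sigma,j}>2\gamma$. By Lemma 1, $w_{\sigma j}\ge(1-\rho)(1+\gamma\varphi_{\sigma,j})w_\sigma$ pointwise. We use $\ln(1-\rho)\ge-2\rho$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. These give
$$\Phi_x(\sigma j)-\Phi_x(\sigma)\ge-2\rho+2\gamma^2-\gamma^2=\gamma^2/2 .\qquad∎$$

### E.3 Proof of Lemma 3

Give a walk $v_0,\dots,v_j$ the weight $1/(d_{v_1}\cdots d_{v_{j-1}})$. Then $(DP^j)_{uv}$ is the total weight of the walks of length $j$ from $u$ to $v$. The walks whose $i$-th step is a prescribed directed edge have total weight $1$, as one sees by summing out the other nodes from both ends. So all walks together weigh $2|E|$, where $E$ is the edge set.

Let $G'$ be $G$ with one edge added. The walks that use the new edge have total weight $\omega\le2j$. Every other walk is also a walk of $G$, and its weight does not increase. The total weight rises by $2$, so these walks lose exactly $\omega-2$. Hence
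$$\|DP^j-D'P'^j\|_1\le\omega+(\omega-2)\le4j .\qquad∎$$

### E.4 Proof of Lemma 4

Every entry of $P^i$ is at most $1/d$ for $i\ge1$. Start a walk at $x\in\mathcal S\cup\mathcal R$. Its $i$-th step goes from $Z$ to $t$ with probability at most $1/d$ if $i=1$, and at most $c/d^2$ if $i\ge2$.

The walk can reach $\mathcal K_t$ only after such a step. So it lies in $\mathcal K_t$ at time $j-1$ with probability at most $1/d+jc/d^2$. Every neighbor of $t$ lies in $Z\cup\mathcal K_t$, and therefore, for $j\ge2$,
$$P^j(x,t)\le\frac c{d^2}+\frac1d\Big(\frac1d+\frac{jc}{d^2}\Big)\le\Big(2+\frac jd\Big)\frac c{d^2}. \tag{9}$$

The $\ell=2$ term of $z(u)$ equals $\theta_2\mathbf 1[u\in Z]/d_u$. By (9), the other terms sum to at most $\sum_\ell2\ell\theta_\ell\,c/d^2\le2Tc/d^2$. This is the first claim.

For the second claim, note that
$$Q(s,t)=\sum_{u\in\mathcal R_s}z(u)+\sum_{x\in\mathcal K_s}z(x).$$
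A walk from $x\in\mathcal K_s$ must visit $s$ before $t$, and it visits $s$ within $j$ steps with probability at most $\min(1,j/d)$. For a walk started at $s$, (9) holds for all $j\ge0$. Hence
$$P^j(x,t)\le\min\Big(1,\frac jd\Big)\Big(2+\frac jd\Big)\frac c{d^2}\le\frac{3jc}{d^3}.$$
Summing over $\ell$ with weights $\theta_\ell$, and over the $d$ nodes of $\mathcal K_s$, gives at most $3Tc/d^2$. ∎
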